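\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newenvironment{proof}{\par\noindent\textbf{Proof.}\ }{\hfill$\blacksquare$\par}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\Ap}{A_{\mathrm p}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Optimal Fault-Tolerant Control of Passive Networks with a Recovery Time Set by the Number of Faults: Application to DC Microgrids}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how fast a network of strictly passive linear subsystems can reach, after $f$ faults, the constrained equilibrium closest to its pre-fault one. The graph has polynomial growth, the cost is smooth and strongly convex, the limits are bounded convex sets with a uniform Slater margin, and each faulty subsystem knows its new model. No rank condition is imposed on the limits. We construct a distributed controller that forwards fault reports by one link per unit time and solves convex programs on growing neighborhoods. It brings every subsystem within $\eps$ of the optimum in time $O(f\log(f/\eps))$, whatever the size of the network. If the pre-fault point also has a margin, all constraints hold after a time independent of $f$. If, in addition, disturbances can be cancelled locally, the recovery time is $O(f+\log(1/\eps))$. For $f\ge2$ and $\eps$ below a constant times $f^{-2}$, both orders are optimal among deterministic controllers with the same information. The lower bounds hold on DC feeders with identical lines.
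\end{abstract}

\begin{IEEEkeywords}
Fault-Tolerant Control, Distributed Control, Fault Containment, Constrained Optimization, Microgrids.
\end{IEEEkeywords}

\section{Introduction}

When a component of a cyber-physical system (CPS) loses capacity, other subsystems have to take over its task without exceeding their own limits. In a large network, few components fail at once. Active fault-tolerant control (FTC) should therefore disturb only their surroundings, and its duration should depend on the damage rather than on the size of the network.

Syed, Machado and Schiffer~\cite{syed} formulate FTC for strictly passive networks as the stabilization of the feasible equilibrium closest to the pre-fault one. They interconnect the plant with the augmented primal-dual gradient dynamics (Aug-PDGD) of~\cite{quli}, and leave a distributed implementation open. Their analysis needs the stacked constraint matrix to have full row rank, which excludes two-sided limits, and their rate depends on its smallest singular value. For the optimizer alone, this condition has been relaxed to independence of the active constraints~\cite{tang} and to other conditions on the constraint geometry~\cite{liuhu}. Transient constraints are handled with barrier functions in~\cite{cbf}. These works do not bound the recovery time in terms of the number of faults.

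The spatial extent of a perturbation has been studied for equality-constrained network problems in~\cite{rebeschini,brown}. With inequalities, Shin, Anitescu and Zavala~\cite{shin} prove exponential decay of sensitivity near a regular solution. Their rate is uniform when the active constraints are uniformly linearly independent. As we show in Section~\ref{sec:mg}, ordinary losses of generation destroy this uniformity. In distributed computing, Kutten and Peleg~\cite{kutten} introduced the goal of repairing a discrete solution in a time that depends only on the number of faults.

We achieve that goal for the problem of~\cite{syed} and determine the optimal time. For $f$ faults, on graphs of polynomial growth and with bounded convex limits that have a uniform Slater margin, our contributions are the following:
\begin{itemize}
\item We prove that the optimal reconfiguration decays exponentially with the distance from the faults. The data within distance $k$ determine it up to an error $C\sqrt f\,e^{-ck/f}$. The constants depend neither on the network size nor on the conditioning of the active constraints (Lemma~\ref{lem:loc} and Theorem~\ref{thm:local}).
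\item We give a distributed controller with recovery time $O(f\log(f/\eps))$. With a pre-fault margin, it restores all constraints in constant time. With local actuation as well, the recovery time is $O(f+\log(1/\eps))$. Under these two conditions it is also $O(\log(N/\eps))$, with high probability, when each of the $N$ subsystems fails independently with a small constant probability (Theorem~\ref{thm:closed}).
\item We show on DC microgrids that, for $f\ge2$ and $\eps\le cf^{-2}$, both worst-case orders are optimal among deterministic message-passing controllers, and that the additive order needs both extra conditions. We also show that the Aug-PDGD with fixed gains can need time of order at least $1/\eps$ after two faults (Theorem~\ref{thm:lower} and Remark~\ref{rem:pd}).
\end{itemize}
The proofs use several classical tools: decay of inverses of banded matrices~\cite{demko}, balances between dissipation and boundary flux (see, e.g.,~\cite{gallay}), hole filling~\cite{widman}, path counting from percolation, and constraint tightening as in distributed predictive control~\cite{giselsson}.

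\subsection*{Notation}
The norm $\|\cdot\|$ is Euclidean. On a finite connected graph with node set $\cV$, we write $i\sim j$ for neighbors, $\dist$ for the graph distance and $\cB(i,k)=\{j:\dist(i,j)\le k\}$. A point has \emph{margin} $s$ in a set if the closed ball of radius $s$ around it lies in the set. The symbols $C$ and $c$ denote positive constants that may change from line to line. All constants depend only on the parameters $M,q,\tau,\mu,\ell,D,s,r_0$ of the assumptions below, unless stated otherwise.

\section{CPS Model}

\subsection{Subsystem dynamics and interconnection rule}

Faults occur at time $0$. Afterwards, the $N=|\cV|$ subsystems obey
\begin{equation}\label{eq:plant}
\dot x_i=A_ix_i+B_iu_i+d_i+G_iw_i,\qquad z_i=E_ix_i,\qquad w_i=\sum_{j\sim i}\Omega_{ij}z_j,
\end{equation}
with state $x_i$, control input $u_i$, constant $d_i$ and interconnection port $(w_i,z_i)$. A lost actuator is a zero column of $B_i$. Communication along the graph remains available.

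\begin{assumption}\label{as:graph}
There are $M\ge1$ and $q\ge1$ with $|\cB(i,k)|\le M(1+k)^q$ for all $i$ and $k$. \hfill$\square$
\end{assumption}

\begin{assumption}\label{as:passive}
All matrices in~\eqref{eq:plant} have norm at most $M$, and $\Omega_{ij}=-\Omega_{ji}^\top$. There are $\tau>0$ and symmetric matrices $P_i$ with
\[
M^{-1}\mathbf I\preceq P_i\preceq M\mathbf I,\qquad A_i^\top P_i+P_iA_i\preceq-\tau P_i,\qquad P_iG_i=E_i^\top .
\]
\hfill$\square$
\end{assumption}

Assumption~\ref{as:graph} holds with $q=2$ for networks laid out in the plane with bounded density and bounded link length. Assumption~\ref{as:passive} states that the subsystems are strictly passive at their interconnection ports and that the coupling preserves power.

We call positive weights $\psi_i$ \emph{$\beta$-slow}, with $0<\beta\le1$, if $\psi_i\le e^\beta\psi_j$ for $i\sim j$. By Assumption~\ref{as:graph}, such weights satisfy
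\begin{equation}\label{eq:slow}
|\psi_i-\psi_j|\le2\beta\min\{\psi_i,\psi_j\}\quad(i\sim j),\qquad
\sum_je^{-a\,\dist(i,j)}\psi_j\le C_a\psi_i\quad(a\ge2\beta),
\end{equation}
where $C_a$ does not depend on $\beta$.

\subsection{Compact CPS model}

With $\xi_i=\mathrm{col}(x_i,u_i)$, we write~\eqref{eq:plant} as
\begin{equation}\label{eq:compact}
\dot x=\Ap x+Bu+d=R\xi+d .
\end{equation}
The block $R_{ij}$ vanishes unless $j=i$ or $j\sim i$. Passivity makes the response of~\eqref{eq:compact} local in space and time.

\begin{lemma}\label{lem:plant}
Under Assumptions~\ref{as:graph} and~\ref{as:passive}, there are constants $\alpha>0$ and $0<\kappa_1<\kappa_2$ such that
\[
\|(e^{\Ap t})_{ij}\|\le Ce^{-\alpha(t+\dist(i,j))},\qquad \kappa_1\mathbf I\preceq RR^\top\preceq\kappa_2\mathbf I .
\]
\hfill$\square$
\end{lemma}

\begin{proof}
Let $\psi_i=e^{2\alpha\,\dist(i,j)}$ and $S_{\mathrm p}=\sum_i\psi_ix_i^\top P_ix_i$. Along $\dot x=\Ap x$, Assumption~\ref{as:passive} and~\eqref{eq:slow} give
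\[
\dot S_{\mathrm p}\le-\tau S_{\mathrm p}+\sum_i\sum_{l\sim i}(\psi_i-\psi_l)z_i^\top\Omega_{il}z_l\le-(\tau-C\alpha)S_{\mathrm p}.
\]
Fix $\alpha$ so small that $\tau-C\alpha\ge2\alpha$, and take $x(0)$ supported at $j$. This gives the first bound. With $\psi\equiv1$, the same computation gives $2\sum_ix_i^\top P_i(\Ap x)_i\le-(\tau/M)\|x\|^2$, so $\|\Ap x\|\ge c\|x\|$. Since $\Ap$ is square, $RR^\top\succeq\Ap\Ap^\top\succeq c^2\mathbf I$. Finally, $\|R\|\le C$ because the degrees are bounded.
\end{proof}

\section{Problem Statement and Solution Approach}

\subsection{Problem Statement}

All variables are measured from the pre-fault equilibrium, which is feasible before the faults. Thus $x(0)=0$. The post-fault limits are $\xi_i\in\cZ_i=\mathcal X_i\times\mathcal U_i$, where $\mathcal X_i$ includes any output limits. The faults change the dynamics and limits only on a set $\cF$ of $f\ge1$ subsystems, and a changed link counts at both ends. Consequently,
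\begin{equation}\label{eq:healthy}
d_i=0\quad\text{and}\quad 0\in\cZ_i\qquad\text{for } i\notin\cF .
\end{equation}
We write $\rho_i=\dist(i,\cF)$. As in~\cite{syed}, the target is the solution $\bar\xi$ of
\begin{equation}\label{eq:opt}
\min_\xi\ \sum_iJ_i(\xi_i)\qquad\text{s.t.}\quad R\xi+d=0,\quad \xi_i\in\cZ_i\ \ (i\in\cV).
\end{equation}

\begin{assumption}\label{as:cost}
Each $J_i$ is $\mu$-strongly convex and $\ell$-smooth, and $\nabla J_i(0)=0$. \hfill$\square$
\end{assumption}

\begin{assumption}\label{as:slater}
Each $\cZ_i$ is closed, convex and contained in the ball of radius $D$ around $0$. There is $\xi^\circ$ with $R\xi^\circ+d=0$ such that every $\xi_i^\circ$ has margin $s>0$ in $\cZ_i$. \hfill$\square$
\end{assumption}

Assumption~\ref{as:slater} says that the faults leave some reserve. The controller does not know $\xi^\circ$. The next assumption is used only where stated.

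\begin{assumption}\label{as:extra}
(a) \emph{Pre-fault margin.} For $i\notin\cF$, the point $0$ has margin $s$ in $\cZ_i$.

(b) \emph{Local actuation.} There is an integer $r_0\ge0$ with the following property. If $\rho_i>r_0$ and $y$ is supported at $i$, then $R\eta=y$ for some $\eta$ supported in $\cB(i,r_0)$ with $\|\eta\|\le M\|y\|$. \hfill$\square$
\end{assumption}

In a \emph{distributed controller}, every subsystem has access to the pre-fault data and learns its own post-fault data at time $0$. At each integer time $t$, it selects messages to its neighbors and an input with values in $\mathcal U_i$ on $[t,t+1)$. These are deterministic functions of its data and of the messages sent to it before time $t$. Hence $u_i$ on $[t,t+1)$ depends on the post-fault data only through $\cB(i,t)$. Computation time is not counted. The \emph{recovery time} is
\[
T(\eps)=\inf\{t'\ge0:\ \|\xi_i(t)-\bar\xi_i\|\le\eps\ \text{ for all } i\in\cV \text{ and } t\ge t'\}.
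\]
We seek a distributed controller that minimizes the worst-case order of $T(\eps)$ without knowing $f$.

\subsection{Solution Approach}

Each subsystem solves~\eqref{eq:opt} on a growing ball around itself. Since the cost is centered at the pre-fault point, the multipliers are small far from the faults, even when the active constraints are dependent. A fault-free annulus therefore shields its interior, and a ball of radius $k$ contains one of width about $k/f$. The local solutions do not fit together exactly. To obtain feasibility, we blend them with a locally computed reserve point, using a weight that follows their mismatch.

\section{Proposed Distributed FTC Scheme}

Assumptions~\ref{as:graph}--\ref{as:slater} are in force throughout this section.

\subsection{Local Reconfiguration Problems}

For nonempty $S\subset\cV$, let $\xi^S$ solve~\eqref{eq:opt} with $(R\xi+d)_i=0$ imposed only for $i\in S$. Thus $\xi^\cV=\bar\xi$. By Assumption~\ref{as:slater}, the Karush--Kuhn--Tucker (KKT) conditions hold:
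\begin{equation}\label{eq:kkt}
\nabla J_j(\xi^S_j)+(R^\top\nu^S)_j+n^S_j=0\qquad(j\in\cV).
\end{equation}
Here $\nu_i^S=0$ for $i\notin S$, and $n_j^S$ lies in the normal cone of $\cZ_j$ at $\xi^S_j$. We will test~\eqref{eq:kkt} using the identity
\begin{equation}\label{eq:comm}
\sum_j\psi_j\eta_j^\top(R^\top\nu)_j=\sum_i\psi_i\nu_i^\top(R\eta)_i+\sum_i\sum_{j\sim i}(\psi_j-\psi_i)\nu_i^\top R_{ij}\eta_j ,
\end{equation}
valid for all $\psi$, $\eta$ and $\nu$. The following lemma takes the place of a rank condition.

\begin{lemma}\label{lem:loc}
There is a constant $\beta>0$ such that, for all $S$ and $i$,
\[
\|\xi^S_i\|^2+\|\nu^S_i\|^2\le C\sum_{j\in\cF}e^{-\beta\,\dist(i,j)}\le Ce^{-\beta\rho_i/2}.
\]
\hfill$\square$
\end{lemma}

\begin{proof}
See Appendix~\ref{app:loc}.
\end{proof}

For $U\subset\cV$, let $\partial U$ consist of both ends of all edges that leave $U$.

\begin{lemma}\label{lem:cut}
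Let $U\subset S$, $\tilde\xi=\xi^S-\bar\xi$ and $\tilde\nu=\nu^S-\nu^\cV$. Then
\[
\sum_{i\in U}\|\tilde\xi_i\|^2\le C\sum_{i\in\partial U}\big(\|\tilde\xi_i\|^2+\|\tilde\nu_i\|^2\big).
\]
\hfill$\square$
\end{lemma}

\begin{proof}
Subtract the two instances of~\eqref{eq:kkt}. Strong convexity and monotonicity of normal cones give $\mu\|\tilde\xi_j\|^2\le-\tilde\xi_j^\top(R^\top\tilde\nu)_j$. Sum over $U$ and apply~\eqref{eq:comm} with $\psi$ the indicator of $U$. Since $(R\tilde\xi)_i=0$ on $U$, only the edges that leave $U$ contribute.
\end{proof}

For $k=0,1,\dots$, subsystem $v$ computes
\[
\hat\xi_v(k)=\xi_v^{\cB(v,k)} .
\]
The variables outside $\cB(v,k+1)$ decouple in this problem, so only the data in that ball are needed.

\begin{theorem}\label{thm:local}
Under Assumptions~\ref{as:graph}--\ref{as:slater}, the following hold.
\begin{enumerate}
\item[(a)] $\|\hat\xi_v(k)-\bar\xi_v\|\le C\sqrt f\,e^{-ck/f}$ for all $v$ and $k$.
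\item[(b)] Under Assumption~\ref{as:extra}, $\|\hat\xi_v(k)-\bar\xi_v\|\le Ce^{Cf-ck}$ for all $v$ and $k$.
\item[(c)] Let each subsystem belong to $\cF$ independently with probability $p_{\mathrm f}\le c$. With probability at least $1-1/N$, every scenario with this fault set that satisfies Assumptions~\ref{as:graph}--\ref{as:extra} has $\|\hat\xi_v(k)-\bar\xi_v\|\le CNe^{-ck}$ for all $v$ and $k$. \hfill$\square$
\end{enumerate}
\end{theorem}

\begin{proof}
Let $S=\cB(v,k)$. If $S=\cV$, the error is zero, so assume otherwise.

(a) The numbers $\dist(v,j)$, $j\in\cF$, cut $[0,k]$ into at most $f+1$ intervals. The midpoint $t$ of the longest one differs from each of these numbers by at least $k/(4f)$. Take $U=\cB(v,\lfloor t\rfloor)$. Every $i\in\partial U$ has $|\dist(v,i)-t|\le1$, and hence $\rho_i\ge k/(4f)-1$. Lemmas~\ref{lem:loc} and~\ref{lem:cut} give
\[
\|\tilde\xi_v\|^2\le C\sum_{j\in\cF}\sum_{i\in\partial U}e^{-\beta\,\dist(i,j)}
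\le Ce^{-\beta k/(8f)}\sum_{j\in\cF}\sum_{i}e^{-\beta\,\dist(i,j)/2}\le Cfe^{-\beta k/(8f)} .
\]

(b) By Lemma~\ref{lem:loc}, there is a constant integer $r_2\ge0$ such that $\|\xi_j^S\|<s$ and $\|\bar\xi_j\|<s$ whenever $\rho_j>r_2$. At these nodes, $n_j^S=n_j^\cV=0$ by Assumption~\ref{as:extra}(a). Put $r_1=r_0+r_2+1$, and call $j$ \emph{clear} if $\rho_j>r_1$.

Let $i$ be clear or adjacent to a clear node. Apply Assumption~\ref{as:extra}(b) with $y_i=\tilde\nu_i$. Then $\|\tilde\nu_i\|^2=\eta^\top R^\top\tilde\nu$. On $\cB(i,r_0)$, \eqref{eq:kkt} gives $\|(R^\top\tilde\nu)_j\|\le\ell\|\tilde\xi_j\|$. Therefore
\begin{equation}\label{eq:clear}
\|\tilde\nu_i\|^2\le M^2\ell^2\sum_{j\in\cB(i,r_0)}\|\tilde\xi_j\|^2 .
\end{equation}

Let $h(j)$ be the least number of clear nodes on a path from $v$ to $j$, not counting $v$, and let $H=\min_{j\notin S}h(j)$. The function $h$ changes by at most one along an edge, and it can increase only on entering a clear node. Define $U_l=\{j:h(j)\le l\}$ and $\mathcal E(l)=\sum_{j\in U_l}\|\tilde\xi_j\|^2$. For $0\le l<H$, we have $U_l\subset S$, and~\eqref{eq:clear} holds on $\partial U_l$. With $l_0=r_0+1$, Lemma~\ref{lem:cut} yields
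\[
\mathcal E(l-l_0)\le\mathcal E(l)\le C\big(\mathcal E(l+l_0)-\mathcal E(l-l_0)\big),
\quad\text{so}\quad
\mathcal E(l-l_0)\le\frac{C}{C+1}\,\mathcal E(l+l_0).
\]
Iterate over $l=l_0,3l_0,\dots$ while $l+l_0<H$. Since $\mathcal E(H-1)\le4D^2|S|$ and $\|\tilde\xi_v\|\le2D$, we obtain
\begin{equation}\label{eq:H}
\|\tilde\xi_v\|^2\le C(1+k)^qe^{-cH}.
\end{equation}
A path that leaves $S$ visits each of the distances $1,\dots,k+1$ from $v$. Nodes that are not clear occur at no more than $(2r_1+1)f$ of these distances. Hence $H\ge k-(2r_1+1)f$, which proves (b).

(c) Let $b=M(1+2r_1)^q$. If $H\le k/2$, some simple path of $k+1$ steps from $v$ contains at least $(k+1)/2$ nodes, other than $v$, that are not clear. We can select at least $(k+1)/(2b)$ of them at mutual distances greater than $2r_1$. For such nodes, the events of not being clear are independent, and each has probability at most $bp_{\mathrm f}$. Counting paths and subsets gives
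\[
\Pr(H\le k/2)\le(2b)^{k+1}(bp_{\mathrm f})^{(k+1)/(2b)}\le e^{-(k+1)}
\]
when $p_{\mathrm f}$ is below a constant. By a union bound, with probability at least $1-1/N$ we have $H>k/2$ for all $v$ and all $k\ge2\ln N$. For these $k$, use~\eqref{eq:H}. For smaller $k$, use $2D\le2DNe^{-k/2}$.
\end{proof}

\subsection{Reserve Point and Control Law}

Let $\gamma\in(0,1]$ be a design parameter, and let $r\ge1$ be the least integer with $M(1+r)^qe^{-\gamma r}\le1/2$. For each node $w$, consider the vectors on $\cB(w,r)$ that have margin $s$ in the sets $\cZ_i$ and satisfy the steady-state equations on $\cB(w,r-1)$. The restriction of $\xi^\circ$ is one of them. Let $\sigma^w$ be the one of least norm, and define the \emph{reserve point}
\[
\sigma_i=\sum_w\pi_w(i)\sigma_i^w,\qquad
\pi_w(i)=\frac{\omega_w(i)}{\sum_{w'}\omega_{w'}(i)},\qquad
\omega_w(i)=\max\{e^{-\gamma\,\dist(w,i)}-e^{-\gamma r},0\}.
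\]
It depends only on the data in $\cB(i,2r)$.

\begin{lemma}\label{lem:reserve}
Each $\sigma_i$ has margin $s$ in $\cZ_i$, and $\|(R\sigma+d)_i\|\le C\gamma$ with $C$ independent of $\gamma$. \hfill$\square$
\end{lemma}

\begin{proof}
The margin follows from convexity. Put $W=\sum_w\omega_w(i)$, so that $W\ge1/2$. For $j\sim i$,
\[
\sum_w|\omega_w(i)-\omega_w(j)|\le2\gamma\sum_{w\in\cB(i,r)}e^{-\gamma\,\dist(w,i)}\le2\gamma\big(W+\tfrac12\big)\le4\gamma W .
\]
After normalization, $\sum_w|\pi_w(i)-\pi_w(j)|\le8\gamma$. Each $\sigma^w$ with $\pi_w(i)>0$ satisfies the $i$-th equation. Hence
$(R\sigma+d)_i=\sum_{j\sim i}R_{ij}\sum_w(\pi_w(j)-\pi_w(i))\sigma^w_j$, and the bound follows.
\end{proof}

We now define the mismatch $\chi$, the blending weight $\theta$ and the setpoint $\zeta$:
\begin{subequations}\label{eq:law}
\begin{align}
\chi_v(k)&=\|(R\hat\xi(k)+d)_v\|+\|\hat\xi_v(k+1)-\hat\xi_v(k)\|,\\
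\theta_v(k)&=\max\Big\{e^{-\gamma k},\ \sup_{w\in\cV,\ l\ge0}e^{-\gamma(\dist(v,w)+|k-l|)}\min\{1,\chi_w(l)/\gamma\}\Big\},\label{eq:theta}\\
\zeta_v(k)&=\mathrm{col}(\zeta^x_v(k),\zeta^u_v(k))=(1-\theta_v(k))\,\hat\xi_v(k)+\theta_v(k)\,\sigma_v .
\end{align}
With $t_k=2k+2r$, the control law is
\begin{equation}
u_v(t)=\zeta_v^u(k)\qquad\text{if } t\in[t_k,t_{k+1})\ \text{ and }\ \rho_v\le t_k .
\end{equation}
\end{subequations}
At all other times, $u_v$ is the point of $\mathcal U_v$ nearest to $0$.

Terms in~\eqref{eq:theta} with $\dist(v,w)+|k-l|>k$ are smaller than $e^{-\gamma k}$ and can be omitted. Thus $\zeta_v(k)$ depends only on the data in $\cB(v,t_k)$, and the controller is distributed. Each faulty subsystem issues one time-stamped report of its new data, which the others forward. A subsystem that has received no report keeps its pre-fault input.

\section{Closed-Loop Containment, Safety and Recovery Time}

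\begin{theorem}\label{thm:closed}
Let Assumptions~\ref{as:graph}--\ref{as:slater} hold. There is a constant $\gamma>0$ for which the plant~\eqref{eq:compact} under the controller~\eqref{eq:law} has the following properties at every node $v$.
\begin{enumerate}
\item[(i)] \emph{Containment.} For all $t\ge0$, $u_v(t)\in\mathcal U_v$ and $\|\xi_v(t)\|\le Ce^{-c\rho_v}$.
\item[(ii)] \emph{Safety.} $x_v(t)\in\mathcal X_v$ for $t\ge\max\{C,2\rho_v\}$. Under Assumption~\ref{as:extra}(a), $x_v(t)\in\mathcal X_v$ whenever $t\ge C$ or $\rho_v\ge C$.
\item[(iii)] \emph{Recovery.} The three bounds of Theorem~\ref{thm:local} hold, under the same conditions, for $\|\xi_v(t)-\bar\xi_v\|$ with $t$ in place of $k$. For $\eps\le1/2$, they give, respectively,
\[
T(\eps)\le Cf\ln(f/\eps),\qquad T(\eps)\le C\big(f+\ln(1/\eps)\big),\qquad T(\eps)\le C\ln(N/\eps).
\]
\end{enumerate}
\hfill$\square$
\end{theorem}

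\begin{proof}
Take $\gamma\le\min\{\alpha/4,\beta/2\}$. We impose one more restriction in (ii). Constants may depend on $\gamma$, except $C_0$ and $C_1$. By Lemma~\ref{lem:plant}, a solution of $\dot e=\Ap e+y$ satisfies
\begin{equation}\label{eq:voc}
\|e_v(t)\|\le C\sum_we^{-\alpha\,\dist(v,w)}\Big(e^{-\alpha(t-t')}\|e_w(t')\|+\int_{t'}^te^{-\alpha(t-t'')}\|y_w(t'')\|\,dt''\Big).
\end{equation}

(i) The input limits hold by convexity. Lemma~\ref{lem:loc} and~\eqref{eq:healthy} bound $\|\hat\xi_w(l)\|$, $\|d_w\|$ and $\chi_w(l)$ by $Ce^{-c\rho_w}$. Here we use that $d=-R\xi^\circ$ is bounded at each node. The supremum in~\eqref{eq:theta} is therefore at most $Ce^{-c\rho_v}$. When $\zeta_v(k)$ is applied, $\rho_v\le t_k$, so also $e^{-\gamma k}\le Ce^{-\gamma\rho_v/2}$. Thus $\|u_v(t)\|\le Ce^{-c\rho_v}$. Now apply~\eqref{eq:voc} with $e=x$, $y=Bu+d$ and $t'=0$.

(ii) The weight $\theta_i(k)$ changes by a factor of at most $e^\gamma$ when $i$ moves to a neighbor or $k$ changes by one. Moreover, either $\theta_i(k)=1$ or $\chi_i(k)\le\gamma\theta_i(k)$. Omitting the argument $k$ and writing $+$ for the argument $k+1$, we have
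\begin{align*}
(R\zeta+d)_i&=(1-\theta_i)(R\hat\xi+d)_i+\theta_i(R\sigma+d)_i+\sum_{j\sim i}(\theta_j-\theta_i)R_{ij}(\sigma_j-\hat\xi_j),\\
\zeta_i^+-\zeta_i&=(1-\theta_i)(\hat\xi_i^+-\hat\xi_i)+(\theta_i^+-\theta_i)(\sigma_i-\hat\xi_i^+).
\end{align*}
Together with Lemma~\ref{lem:reserve}, this gives
\begin{equation}\label{eq:defect}
\|(R\zeta+d)_i\|+\|\zeta_i^+-\zeta_i\|\le C_0\gamma\,\theta_i .
\end{equation}

Let $e(t)=x(t)-\zeta^x(k)$ on $[t_k,t_{k+1})$. Then
\[
\dot e=\Ap e+(R\zeta(k)+d)+B(u-\zeta^u(k)),
\]
and $e$ jumps by $\zeta^x(k)-\zeta^x(k+1)$ at $t_{k+1}$. Fix $t\in[t_k,t_{k+1})$ with $t\ge2\rho_v$. We bound three contributions to $\|e_v(t)\|$ using~\eqref{eq:voc}.
\begin{itemize}
\item By~\eqref{eq:defect}, the residuals $R\zeta+d$ and the jumps contribute at most
\[
C\gamma\sum_{l\le k}\sum_we^{-\alpha(\dist(v,w)+k-l)}\theta_w(l)\le C_1\gamma\,\theta_v(k).
\]
The constants here are independent of $\gamma$, since $\theta_w(l)\le e^{\alpha(\dist(v,w)+k-l)/4}\theta_v(k)$.
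\item The initial value $e(t_0)$ is bounded at each node by (i), so it contributes at most $Ce^{-\alpha t}$.
\item The bounded term $u_w-\zeta_w^u$ is nonzero at time $t''$ only if $\rho_w>t''-2$. In that case $\dist(v,w)+t-t''\ge t-\rho_v-2\ge t/2-2$. This term contributes at most $Ce^{-\alpha t/4}$.
\end{itemize}
Fix $\gamma\le s/(2C_1)$. Since $\theta_v(k)\ge e^{-\gamma k}\ge e^{-\alpha t/8}$, we obtain $\|e_v(t)\|\le s\theta_v(k)$ once $t$ also exceeds a constant. By convexity, $\zeta_v(k)$ has margin $s\theta_v(k)$ in $\cZ_v$. Hence $x_v(t)\in\mathcal X_v$.

Under Assumption~\ref{as:extra}(a), part (i) shows that nodes with $\rho_v$ above a constant never leave $\mathcal X_v$. For all other nodes, $\max\{C,2\rho_v\}$ is bounded by a constant.

(iii) Each bound of Theorem~\ref{thm:local} has the form $\Gamma e^{-\lambda k}$, uniformly in the node, and we may assume $\Gamma\ge1$ and $\lambda\le\gamma$. Since $R\bar\xi+d=0$, it follows that $\chi_w(l)\le C\Gamma e^{-\lambda l}$. By~\eqref{eq:theta}, also $\theta_v(k)\le C\Gamma e^{-\lambda k}$. Therefore
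\begin{equation}\label{eq:uconv}
\|u_v(t)-\bar u_v\|\le C\Gamma e^{-\lambda t/2}
\end{equation}
whenever a setpoint is applied. For $t<t_0$, \eqref{eq:uconv} follows from boundedness. In the remaining case $\rho_v>t-2$ and $u_v=0$, and it follows from Lemma~\ref{lem:loc}. Finally, apply~\eqref{eq:voc} with $e=x-\bar x$ and $y=B(u-\bar u)$.
\end{proof}

\begin{remark}
The first two recovery bounds extend to consecutive faults. Suppose that $f$ subsystems fail at various integer times, the last being $t_{\mathrm f}$. Suppose also that every configuration satisfies the assumptions with the same cost, and that $\max_i\|x_i(t_{\mathrm f})\|\le C$. Let each subsystem $v$ run~\eqref{eq:law} from the latest fault time it has heard of, for the configuration at that time. That configuration agrees with the final one on $\cB(v,\lfloor t\rfloor-t_{\mathrm f})$, so both have the same $\hat\xi_v(\lfloor t\rfloor-t_{\mathrm f}-1)$. Applying Theorem~\ref{thm:local} to both, and then~\eqref{eq:uconv} and~\eqref{eq:voc}, gives the bounds with $t-t_{\mathrm f}$ in place of $t$. \hfill$\square$
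\end{remark}

\section{Application to DC Microgrids}\label{sec:mg}

We now show that the worst-case bounds cannot be improved, even for the simplest microgrids of the type considered in~\cite{syed}.

\subsection{System Model}

Consider a feeder with buses $0,\dots,n$, in which all resistances, inductances, capacitances and load admittances equal one. Line $j$ joins buses $j-1$ and $j$. At a voltage-setting bus, $V_j=u_j$. The lines and the voltage-following buses obey
\[
\dot I_j=-I_j+V_{j-1}-V_j,\qquad \dot V_j=-V_j+I_j-I_{j+1}+u_j-p_j,
\]
with $I_0=I_{n+1}=0$. At a following bus, $p_j$ is the generation lost in a fault, and $u_j$ is the current of a controllable distributed generation unit (DGU), if one is present.

Each bus is a subsystem. No two setting buses will be adjacent. A line belongs to its setting bus if it has one, and otherwise to its right end. The stored energy is $\frac12\|x_i\|^2$, and Assumptions~\ref{as:graph} and~\ref{as:passive} hold with absolute constants. All variables are limited to $[-10,10]$, and following buses must also satisfy $V_j\ge-1$. The cost is half the sum of the squares of all states and inputs, except that the input of a setting bus at an end of the feeder has half the usual weight.

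If every following bus has a DGU, then Assumption~\ref{as:extra}(b) holds with $r_0=1$. Indeed, a disturbance in a bus equation is cancelled by the DGU of that bus. A disturbance in a line equation is cancelled by the current of that line, whose change the units at its ends supply.

\subsection{Fault Scenarios and Lower Bounds}

For integers $m\ge1$ and $L\ge2$, let $n=2mL$, and let the multiples of $L$ be the setting buses. The faults are losses of generation at the $2m$ buses $(2j-1)L\pm1$, $j=1,\dots,m$. We consider two versions of this feeder:
\begin{itemize}
\item In the \emph{unactuated} feeder, the following buses have no DGUs. It satisfies Assumption~\ref{as:extra}(a).
\item In the \emph{saturated} feeder, each following bus has a DGU that is already at full output, so $u_j\le0$. It satisfies Assumption~\ref{as:extra}(b).
\end{itemize}
Define $\varphi_j$ by $\varphi_0=1$, $\varphi_L=0$ and $\varphi_{j-1}+\varphi_{j+1}=3\varphi_j$. Then $\varphi_{j-1}/3\le\varphi_j\le\varphi_{j-1}/2$ for $1\le j<L$. The attenuation along a segment is $g=\varphi_{L-1}\in[3^{1-L},2^{1-L}]$. It equals $1/3$ for $L=2$, and it shrinks by a factor of at most $3$ when $L$ increases by one.

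\begin{proposition}\label{prop:pair}
On either feeder, there are two fault scenarios that satisfy Assumptions~\ref{as:graph}--\ref{as:slater} with absolute constants and have the following properties. They differ only in the loss at bus $(2m-1)L+1$, by at most $3g^2$. Their optimal inputs at bus $0$ differ by at least $g/(8m)$. \hfill$\square$
\end{proposition}

\begin{proof}
See Appendix~\ref{app:pair}.
\end{proof}

The influence of the last fault thus crosses $2m-1$ segments while suffering the attenuation of only one. The other faults act as relays.

\begin{theorem}\label{thm:lower}
There is an absolute constant $c>0$ such that the following holds for $f\ge2$ and $0<\eps\le cf^{-2}$. For each statement below, there are a feeder and two scenarios with at most $f$ faulty subsystems, satisfying Assumptions~\ref{as:graph}--\ref{as:slater} with absolute constants, such that the bound holds in at least one scenario.
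\begin{enumerate}
\item[(a)] Every distributed controller has $T(\eps)\ge cf\ln(1/\eps)$. Either part of Assumption~\ref{as:extra} can be required to hold.
\item[(b)] With both parts of Assumption~\ref{as:extra}, every distributed controller has $T(\eps)\ge c(f+\ln(1/\eps))$.
\item[(c)] Let the subsystems also measure their own states, with arbitrary errors of norm at most $\eps^K$, where $K\ge1$. For some errors, $T(\eps)\ge c_Kf\ln(1/\eps)$, where $c_K>0$ depends only on $K$.
\item[(d)] Let a controller, distributed or not, satisfy $|u_0(t)-u_0'(t)|\le\Lambda(1+t)\|p-p'\|$ for the two loss vectors $p$ and $p'$. Then $1+T(\eps)\ge c/(\Lambda\eps)$, already with two faults. \hfill$\square$
\end{enumerate}
\end{theorem}

\begin{proof}
If $u_0$ is the same in two runs on $[0,t')$ and their optimal values $\bar u_0$ differ by more than $2\eps$, then $T(\eps)\ge t'$ in one of them. Let $m=\lfloor f/2\rfloor$.

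(a) Take $L=\lfloor\log_3(1/(8f\eps))\rfloor$. For small $c$, we have $L\ge\frac12\log_3(1/\eps)\ge2$. Moreover, $g/(8m)\ge3^{1-L}/(4f)>2\eps$. The scenarios of Proposition~\ref{prop:pair} produce the same $u_0$ before time $(2m-1)L+1\ge fL/3$.

(b) First take $L=2$, so that every following bus is faulty. Give these buses DGUs with range $[-10,10]$, and let the faults disconnect them. Assumption~\ref{as:extra} holds, and the post-fault feeder is the unactuated one. Since $g/(8m)\ge1/(12f)>2\eps$, we obtain $T(\eps)\ge4m-1\ge f$.

Next take a feeder of following buses that all have DGUs. Compare the unchanged feeder with a fault that tightens one limit to $V_n\ge1$. The point $V_j=u_j=2$ verifies Assumption~\ref{as:slater}. In steady state $u=YV$, where $Y$ is the identity plus the Laplacian of the path, and the cost is $\frac12V^\top(Y+Y^2)V$. Let $X=(\mathbf I+Y)^{-1}$ and $W=Y^{-1}X$. Both matrices are entrywise nonnegative with row sums $1/2$. Their Neumann series give $W_{nn}\ge1/12$ and $X_{0n}\ge4^{-n-1}$. The optimum is $\bar V_j=W_{jn}/W_{nn}$ and $\bar u_j=X_{jn}/W_{nn}$, and these values lie in $[0,6]$. Thus $\bar u_0\ge2\cdot4^{-n-1}$, and $T(\eps)\ge n$ whenever $4^{-n-1}>\eps$. Choosing the worse of the two feeders proves (b).

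(c) Use the unactuated feeder of (a), for which $\eps^K\ge9^{-KL}$. Let the first run have no errors. In the second, let each sensor return its value from the first run whenever this is admissible. Let $T_j$ be the first integer time at which a bus numbered at most $jL$ selects different inputs or messages in the two runs.

Fix $1\le j\le2m-1$. The setting buses decouple the segments. Up to time $T_{j-1}$, the states of the buses numbered at most $jL-L/2$ therefore differ only through the bounded input difference at bus $jL$, which vanishes before $T_j$. Since $\Ap$ couples only neighbors, the exponential series bounds this state difference at time $T_j+t$ by
\[
C\sum_{l\ge L/2}\frac{(Ct)^l}{l!}\le C\sum_{l\ge L/2}\Big(\frac{2eCt}{L}\Big)^l .
\]
This is at most $9^{-KL}$ for $t\le c_KL$, if $c_K\le1/2$ is small enough. During this period, these buses can distinguish the runs only through messages. A differing message cannot reach bus $(j-1)L$ before $T_j+L/2$. Hence $T_{j-1}\ge T_j+c_KL$, and $T_0\ge(2m-1)c_KL$.

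(d) Apply Proposition~\ref{prop:pair} with $m=1$ and with $L$ such that $32\eps\le g\le96\eps$. At any time $t$ beyond both recovery times,
\[
2\eps\le g/8-2\eps\le|u_0(t)-u_0'(t)|\le3\Lambda(1+t)(96\eps)^2 .
\]
\end{proof}

\begin{remark}\label{rem:pd}
Part (d) applies to the Aug-PDGD of~\cite{quli}, used to generate the input from a common initial state. With dual gain $\eta$, this saddle flow is nonexpansive in the norm $(\|\xi\|^2+\|\nu\|^2/\eta)^{1/2}$, and $p$ enters additively in the dual equation. The hypothesis therefore holds with $\Lambda=\sqrt\eta$. After two faults, the Aug-PDGD with fixed gains needs time of order at least $1/\eps$ in the worst case, whereas~\eqref{eq:law} needs $O(\ln(1/\eps))$. \hfill$\square$
\end{remark}

\section{Conclusions}

For strictly passive networks of polynomial growth that retain a uniform reserve, the optimal post-fault equilibrium can be reached in a time independent of the network size. For $f\ge2$ faults and accuracy $\eps\le cf^{-2}$, the optimal order among deterministic distributed controllers is $f\log(1/\eps)$. It improves to $f+\log(1/\eps)$ when the pre-fault point has a margin and disturbances can be cancelled locally, and neither condition suffices alone. The proposed controller relies on exact post-fault models, and it solves problems on neighborhoods whose radius grows with time. We have not addressed whether the same times can be attained with bounded local computation, or with constant-power loads.

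\appendices

\section{Proof of Lemma~\ref{lem:loc}}\label{app:loc}

We omit the superscript $S$. The first two steps bound the multipliers by the nearby deviation from the pre-fault point. The third step bounds that deviation.

\emph{Step 1: the equality multipliers.} Let $R_S$ consist of the block rows of $R$ indexed by $S$. By Lemma~\ref{lem:plant}, $\kappa_1\mathbf I\preceq R_SR_S^\top\preceq\kappa_2\mathbf I$. By~\eqref{eq:kkt}, the restriction of $\nu$ to $S$ equals
\[
-\kappa_2^{-1}\sum_{l\ge0}\big(\mathbf I-R_SR_S^\top/\kappa_2\big)^lR_S\,\mathrm{col}\big(\nabla J_j(\xi_j)+n_j\big).
\]
The $l$-th matrix in this series has norm at most $C(1-\kappa_1/\kappa_2)^l$, and its blocks vanish beyond distance $2l+1$. Since $\|\nabla J_j(\xi_j)\|\le\ell\|\xi_j\|$, there is a constant $\beta_0\in(0,1]$ with
\begin{equation}\label{eq:step1}
\|\nu_i\|\le C\sum_je^{-\beta_0\dist(i,j)}\big(\|\xi_j\|+\|n_j\|\big).
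\end{equation}

\emph{Step 2: the normal vectors.} Fix a node $v$, and let $\psi_j=e^{-\beta_1\dist(v,j)}$ with $\beta_1\le\beta_0/2$. By~\eqref{eq:slow} and~\eqref{eq:step1},
\begin{equation}\label{eq:nusum}
\sum_j\psi_j\|\nu_j\|\le C\sum_j\psi_j\big(\|\xi_j\|+\|n_j\|\big),
\end{equation}
with $C$ independent of $\beta_1$. Put $\eta=\xi-\xi^\circ$, so that $\|\eta_j\|\le2D$. The margin of $\xi_j^\circ$ gives $n_j^\top\eta_j\ge s\|n_j\|$. Also, $\nu_i^\top(R\eta)_i=0$ for every $i$, because the second factor vanishes on $S$ and the first vanishes outside $S$. Multiply~\eqref{eq:kkt} by $\psi_j\eta_j^\top$, sum over $j$, and use~\eqref{eq:comm} and~\eqref{eq:slow}:
\[
s\sum_j\psi_j\|n_j\|\le2D\ell\sum_j\psi_j\|\xi_j\|+C\beta_1\sum_j\psi_j\|\nu_j\| .
\]
Insert~\eqref{eq:nusum}, and fix $\beta_1$ so small that the terms in $\|n_j\|$ can be absorbed on the left. Then $\sum_j\psi_j\|n_j\|\le C\sum_j\psi_j\|\xi_j\|$, and~\eqref{eq:nusum} gives $\|\nu_v\|\le C\sum_j\psi_j\|\xi_j\|$. By the Cauchy--Schwarz inequality,
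\begin{equation}\label{eq:step2}
\|\nu_v\|^2\le C\sum_je^{-\beta_1\dist(v,j)}\|\xi_j\|^2\qquad(v\in\cV).
\end{equation}
In particular, $\|\nu_v\|\le C$, and then $\|n_v\|\le C$ by~\eqref{eq:kkt}.

\emph{Step 3: the deviation.} Now let $\psi_j=e^{-\beta\,\dist(v,j)}$ with $\beta\le\beta_1/2$. By~\eqref{eq:slow} and~\eqref{eq:step2},
\begin{equation}\label{eq:nusq}
\sum_j\psi_j\|\nu_j\|^2\le C\sum_j\psi_j\|\xi_j\|^2,
\end{equation}
with $C$ independent of $\beta$. We have $\xi_j^\top\nabla J_j(\xi_j)\ge\mu\|\xi_j\|^2$. For $j\notin\cF$, \eqref{eq:healthy} gives $n_j^\top\xi_j\ge0$ and $\nu_j^\top(R\xi)_j=0$. For $j\in\cF$, both of these quantities are bounded in absolute value by $C$. Multiply~\eqref{eq:kkt} by $\psi_j\xi_j^\top$, sum over $j$, and use~\eqref{eq:comm} and~\eqref{eq:slow}:
\[
\mu\sum_j\psi_j\|\xi_j\|^2\le C\sum_{j\in\cF}\psi_j+C\beta\sum_j\psi_j\big(\|\xi_j\|^2+\|\nu_j\|^2\big).
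\]
By~\eqref{eq:nusq}, the last term can be absorbed on the left for a small constant $\beta$. Hence
\[
\sum_j\psi_j\big(\|\xi_j\|^2+\|\nu_j\|^2\big)\le C\sum_{j\in\cF}\psi_j .
\]
Keeping the term $j=v$ gives the first inequality of the lemma. The second follows from Assumption~\ref{as:graph}, since $\psi_j\le e^{-\beta\rho_v/2}e^{-\beta\,\dist(v,j)/2}$ for $j\in\cF$. \hfill$\blacksquare$

\section{Proof of Proposition~\ref{prop:pair}}\label{app:pair}

\emph{Step 1: reduction to the setting buses.} Consider first the unactuated feeder. Denote the voltages of the setting buses, from left to right, by $b_0,a_1,b_1,\dots,a_m,b_m$. Each of the $2m$ segments joins an $a$-bus to a $b$-bus, and has a loss $p$ next to the $a$-bus. Number its buses $0,\dots,L$ from the $a$-bus, and put $\varphi=\varphi_1\in[1/3,1/2]$, so that $g\le\varphi$. In steady state,
\begin{equation}\label{eq:profile}
V_j=(a-p)\varphi_j+b\varphi_{L-j}\qquad(1\le j<L).
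\end{equation}
The state cost of the segment is $\frac12Q(V)$, where
\[
Q(V)=\sum_{j=1}^{L-1}V_j^2+\sum_{j=1}^{L}(V_{j-1}-V_j)^2 .
\]
Summation by parts shows that the profile $a\varphi_j+b\varphi_{L-j}$ is $Q$-orthogonal to all profiles that vanish at both ends. It also shows that the value of $Q$ on this profile is $(1-\varphi)(a^2+b^2)-2gab$. Split the cost of each interior input equally between its two segments. Up to a constant, the cost of a segment and the limit at its faulty bus are then
\[
\tfrac12P(a^2+b^2)-gab\qquad\text{and}\qquad\varphi a+gb\ge\varphi p-1,
\]
where $P=3/2-\varphi\in[1,7/6]$. We construct KKT points for these constraints, with multipliers $\nu_1,\dots,\nu_{2m}$, and check the other limits in Step~4.

\emph{Step 2: the first scenario.} Let $a$ and $b$ solve $Pa-gb=\varphi$ and $Pb-ga=g$. Then $0<a\le10/9$ and $0<b\le1$. Let all losses equal $p=(\varphi a+gb+1)/\varphi\in[2,6]$. The point with all $a_j=a$ and all $b_j=b$ makes every constraint active. It satisfies the KKT conditions with all multipliers equal to one.

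\emph{Step 3: the second scenario.} For $\delta>0$, put $a'=a-g\delta/\varphi$ and $b'=b+\delta$, which leaves $\varphi a+gb$ unchanged. Define $\nu$ and $\vartheta$ by
\[
Pa'-gb'=\varphi\nu,\qquad Pb'-ga'=g(\nu+\vartheta).
\]
A direct computation gives
\[
\nu\ge1-\vartheta,\qquad\vartheta=\frac{\delta}{g}\Big(P+\frac{2g^2}{\varphi}+\frac{Pg^2}{\varphi^2}\Big)\in\Big[\frac{\delta}{g},\frac{4\delta}{g}\Big].
\]
Choose $\delta$ so that $\vartheta=1/(2m)$. Then $g/(8m)\le\delta\le g/2$. Let $y=g/(P+g^2/\varphi)\le g$, and reduce the last loss by $gy/\varphi\le3g^2$. Consider the point
\[
a_j=a'\quad(1\le j\le m),\qquad b_j=b'\quad(0\le j<m),\qquad b_m=b'-y .
\]
All constraints are again active. Take
\[
\nu_{2j-1}=\nu+(2j-1)\vartheta,\qquad\nu_{2j}=\nu-(2j-1)\vartheta\qquad(1\le j\le m),
\]
and then add $gy/\varphi$ to $\nu_{2m}$. Every multiplier is at least $1-2m\vartheta=0$. The stationarity conditions are
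\begin{align*}
b_0&:\quad Pb'-ga'=g\nu_1,\\
a_j&:\quad 2(Pa'-gb')=\varphi(\nu_{2j-1}+\nu_{2j})&&(1\le j<m),\\
b_j&:\quad 2(Pb'-ga')=g(\nu_{2j}+\nu_{2j+1})&&(1\le j<m),\\
a_m&:\quad 2(Pa'-gb')+gy=\varphi(\nu_{2m-1}+\nu_{2m}),\\
b_m&:\quad Pb'-ga'-Py=g\nu_{2m}.
\end{align*}
The first four hold by the definitions of $\nu$ and $\vartheta$. The last reduces to $(P+g^2/\varphi)y=2mg\vartheta=g$. Thus the point is optimal, and $b_0$ has moved by $\delta$.

\emph{Step 4: the other limits.} In both scenarios, every segment has $V_1=-1$, $V_L\ge-1$ and $V_j=(V_{j-1}+V_{j+1})/3$ for $1<j<L$. An interior minimum below $-1$ is impossible, so all lower voltage limits hold. The setting voltages lie in $[-2,2]$. By~\eqref{eq:profile}, all voltages and currents then lie in $[-8,8]$.

On the saturated feeder, consider the same points with all DGU currents equal to zero. Let $Z$ be the inverse of the tridiagonal matrix of order $L-1$ with diagonal $3$ and off-diagonal $-1$. It is nonnegative, its row sums are at most one, and $Z_{j1}=\varphi_j$. Let $u$ collect the DGU currents of a segment, and let $e_1$ be the first unit vector. By the orthogonality in Step~1, the part of the cost that depends on $u$ is
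\[
\tfrac12\|u\|^2+\tfrac12(u-pe_1)^\top Z(u-pe_1).
\]
At $u=0$, the derivative of the Lagrangian with respect to $u_j$ in segment $l$ is therefore $-(p+\nu_l)\varphi_j\le0$. The limits $u_j\le0$ have nonnegative multipliers, and both points remain optimal.

Finally, set all setting voltages to $6$ and all DGU currents, if present, to $-1/2$. Then every $V_j$ lies in $[-1/2,6]$, so Assumption~\ref{as:slater} holds with $s=1/2$. \hfill$\blacksquare$

\end{document}
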